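# Asynchronous global-local non-invasive coupling with patch-wise relaxation for linear elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous Global/Local coupling of El Kerim, Gosselet and Magoulès uses one relaxation parameter, which in general must decrease with the largest delay. We study a form of the iteration in which each patch $s$ has its own parameter $\omega_s$. It leaves the Global operator unchanged, and it reduces to the original iteration when the parameters are equal. For symmetric linear problems we prove convergence when $0<\omega_s<2/((2D_s+1)\beta_s)$, where $D_s$ bounds the delay of the patch and $\beta_s\geq1$ bounds its Fine-to-Global stiffness ratio. For this patch-wise iteration the constant 2 is optimal at every delay.

Suppose moreover that the two models of each patch are spectrally equivalent, with contrast $\kappa_s$. Then a rule based on the observed delays converges whenever the delays grow sublinearly, and for bounded delays it needs of the order of $\max_s(D_s+1)\kappa_s$ iterations. If the delay bounds are known and no Fine patch is stiffer than its Global counterpart, an inertial variant needs of the order of $\max_s(D_s+1)\sqrt{\kappa_s}$ iterations. This is optimal among Krylov-type methods when the maximizing patch has $\kappa_s\geq4$. Both counts hold up to logarithmic factors and do not depend on the number of patches.

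## 1 Introduction

A large structure is usually computed with a coarse model, although a few zones call for a much finer description. The non-invasive Global/Local coupling [3] recovers the solution of the refined structure by exchanging interface data between the coarse Global model and Fine patches. The Global stiffness is never modified. The method can serve as a domain decomposition solver [4], and its synchronous form admits Aitken and Krylov accelerations [5].

Asynchronous iterations [6, 7] let each processor work with the data at hand. El Kerim, Gosselet and Magoulès [1] introduced them in the Global/Local coupling, and later treated monotone nonlinear patches [2]. The main result of [1] states that, if all delays are at most $D$, the linear iteration converges when the relaxation $\omega$ is below a non-explicit bound depending on $D$. How to choose the relaxation is left open there.

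That iteration is an incremental aggregated gradient method for a quadratic energy, so results from optimization apply to it. Sun et al. [8] prove convergence for $\omega<2/((2D+1)\sum_sL_s)$, where $L_s$ is the Lipschitz constant of the $s$-th gradient. Feyzmahdavian and Johansson [9] obtain an iteration count proportional to the product of $D$ and a global condition number. Wu et al. [10] adapt a common step to the observed delays. Mishchenko et al. [11] obtain delay-free steps by averaging with scalar weights, and measure progress in epochs set by the slowest worker. Momentum under one fixed delay is analyzed in [12]. In these guarantees, the largest delay and the conditioning of the whole problem multiply. For the iteration of [1] this cannot be avoided (Section 4.2).

We show that the product disappears when the relaxation is applied patch by patch.

- Theorem 1 limits the relaxation of a patch by its own delay and stiffness only. It contains the result of [1], and Proposition 1 shows that its constant is optimal.
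- Theorem 2, under local spectral equivalence, replaces bounded delays by sublinear ones. It gives an explicit rule for the relaxation and an explicit rate.
- Theorem 3, for known delay bounds and softer Fine patches, adds inertia and matches the lower bound of Proposition 2 up to a logarithm.

Several ideas come from elsewhere. Scaling the gain of each agent by its own delay is classical in congestion control with constant delays [14, 15]. Charging each term of an objective only for its own conditioning is the aim of gradient sliding [13], where the order of the evaluations is prescribed. Our proofs use the passivity method [16], and the inertial variant borrows the extrapolation of Nesterov [19].

Section 2 recalls the coupling, Section 3 presents and analyzes the asynchronous iterations, and Section 4 gives the examples that establish optimality.

## 2 The non-invasive global/local coupling

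### 2.1 Condensed problems

The structure is made of patches $s=1,\dots,N$ and possibly of a complement $s=0$, in which the two models coincide. As in [1], everything is condensed on the interface. Let $S^{s,G}$ and $S^{s,F}$ be the Global and Fine Schur complements of subdomain $s$. Let $A^s$ be its assembly operator and $J^s$ its Global-to-Fine transfer matrix. We set
$$G^s=A^sS^{s,G}A^{sT},\qquad F^s=A^sJ^{sT}S^{s,F}J^sA^{sT}.$$
Throughout, $G^s$ and $F^s$ are symmetric positive semidefinite, and $G=\sum_sG^s$ and $F=\sum_sF^s$ are positive definite.

An interface displacement $u$ produces the Global and Fine reactions
$$\lambda^s(u)=G^su-b^{s,G},\qquad q^s(u)=F^su-b^{s,F},$$
where $b^{s,G}$ and $b^{s,F}$ are the assembled condensed loads. The Global problem with interface load $p$, and the Reference problem, are respectively
$$\sum_s\lambda^s(u)=p,\qquad\qquad\sum_sq^s(\hat u)=0.\tag{1}$$

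The rate estimates require the two models of each subdomain to be spectrally equivalent:
$$\alpha_sG^s\preceq F^s\preceq\beta_sG^s,\qquad0<\alpha_s\leq1\leq\beta_s,\qquad\kappa_s=\beta_s/\alpha_s.\tag{2}$$
Such constants exist exactly when $G^s$ and $F^s$ have the same kernel. If the two models share a mesh and the ratio of their material coefficients lies in $[\alpha_s,\beta_s]$, then (2) holds for every mesh size, because the Schur complement is monotone.

### 2.2 Global/Local coupling

The synchronous coupling solves the Global problem with load $p_j$ to get $u_j$, then sets $p_{j+1}=p_j-\omega\sum_sq^s(u_j)$. By (1), the load which yields $\hat u$ is a sum of local corrections:
$$\hat p=\sum_s\hat p^s,\qquad\hat p^s=\lambda^s(\hat u)-q^s(\hat u).$$
This expression is standard [3, 4]. We use it to split the unknown as $p=\sum_sp^s$.

## 3 Asynchronous version

### 3.1 Introduction

The index $j$ counts Global solves. At iteration $j$, the available reaction of patch $s$ was computed from $u_{j-\sigma(s,j)}$, where $\sigma(s,j)\geq0$ is the delay. The iteration of [1] is
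$$p_{j+1}=p_j-\omega\sum_sq^s(u_{j-\sigma(s,j)}).\tag{3}$$
The iteration with patch-wise relaxation is
$$\sum_s\lambda^s(u_j)=\sum_sp^s_j,\qquad p^s_{j+1}=p^s_j+\omega_{s,j}\Big(\lambda^s(u_j)-q^s(u_{j-\sigma(s,j)})-p^s_j\Big).\tag{4}$$
If all $\omega_{s,j}$ equal $\omega$, summing (4) over $s$ gives exactly (3), whatever the delays.

We introduce
$$e_j=u_j-\hat u,\quad d_j=u_{j+1}-u_j,\quad g^s_j=u_j-u_{j-\sigma(s,j)},\quad r^s_j=\lambda^s(u_j)-q^s(u_j)-p^s_j.$$
From (1) and (4),
$$\sum_sr^s_j=-Fe_j,\tag{5}$$
$$r^s_{j+1}-r^s_j=(G^s-F^s)d_j-\omega_{s,j}\,(r^s_j+F^sg^s_j).\tag{6}$$

### 3.2 Convergence proof of the asynchronous iteration

#### 3.2.1 Tools for convergence study

**Sequences and filters.** For $0<\rho\leq1$, let $\ell^2_\rho$ be the Hilbert space of vector sequences indexed by $\mathbb Z$, with $\langle v,w\rangle=\sum_j\rho^{-2j}v_j^Tw_j$. For $A\succeq0$, we write $|x|_A^2=x^TAx$ for a vector and $\|v\|_A^2=\langle v,Av\rangle$ for a sequence. The pseudo-inverse of $A$ is $A^+$.

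Let $z$ be the forward shift and $\partial=z-1$. If $|1-\omega|<\rho$, the filters
$$L=\frac{\omega}{z-1+\omega},\qquad H=1-L=\frac{z-1}{z-1+\omega}$$
are bounded on $\ell^2_\rho$. They are causal: the output at index $j$ depends only on the input up to index $j$. By Parseval's identity, they act as multiplications by their values on the circle $|z|=\rho$.

Let $(\Delta_sv)_j=v_{j-\sigma(s,j)}$, with $\sigma(s,j)=0$ for $j<0$. If $\sigma(s,\cdot)\leq D_s$, then $|v_j-(\Delta_sv)_j|_A\leq\sum_{k=1}^{D_s}|(\partial v)_{j-k}|_A$. Hence, whenever $\partial v\in\ell^2_\rho$,
$$\|v-\Delta_sv\|_A\leq D_s\,\rho^{-D_s}\|\partial v\|_A.\tag{7}$$

**Maximal inequality.** For unbounded delays, (7) is replaced by the inequality of Hardy and Littlewood [17]. For every square-summable real sequence $(a_i)$,
$$\sum_j\ \sup_{n\geq1}\Big(\frac1n\sum_{i=j-n}^{j-1}|a_i|\Big)^2\leq4\sum_ia_i^2.\tag{8}$$

**Local modes.** Under (2), each subdomain has linearly independent vectors $\xi_i$ and numbers $f_i\in[\alpha_s,\beta_s]$ such that $G^s=\sum_i\xi_i\xi_i^T$ and $F^s=\sum_if_i\xi_i\xi_i^T$. The modal coordinates of a displacement $d$ are the numbers $\xi_i^Td$. Those of a load $r=\sum_ir_i\xi_i$ are the $r_i$. They satisfy $|r|^2_{(G^s)^+}=\sum_ir_i^2$ and $|r|^2_{(F^s)^+}=\sum_ir_i^2/f_i$.

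**Lemma 1.** *Let $f>0$, $m=\min(1,f)$, $M=\max(1,f)$ and $0\leq\omega\leq1/(3M)$. For real $d,y,\gamma$, put $\delta=(1-f)d-y-m\gamma$. Then*
$$d(fd+\delta)-\frac1M\Big(y\delta+\frac\omega2\delta^2+\frac m3y^2\Big)\geq\frac m3\,(d^2-2\gamma^2).$$

*Proof.* Let $f\geq1$ and $t=1/f$. By Cauchy–Schwarz, $\delta^2\leq f[(f-1)d^2+(y+\gamma)^2]$. Since $\omega\leq t/3$, the left side is at least
$$(1-t)\Big[\tfrac56d^2-d\gamma\Big]+t\Big[d^2-d\gamma+\tfrac23y^2+y(\gamma-d)-\tfrac16(y+\gamma)^2\Big].$$
The second bracket equals $\frac12(y+\frac23\gamma-d)^2+\frac12d^2-\frac13d\gamma-\frac7{18}\gamma^2$. As $d\gamma\leq(d^2+\gamma^2)/2$, both brackets are at least $\frac13(d^2-2\gamma^2)$.

For $f\in[0,1]$ and fixed $d,y,\gamma,\omega$, the difference between the two sides is concave in $f$. It is nonnegative at $f=1$ by the first case, and it equals $(1-\omega/2)(d-y)^2\geq0$ at $f=0$. ∎

#### 3.2.2 Analysis for bounded delays

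The idea is to test the balance equation (5), differenced in $j$, against the increment $d_j$. Each patch then contributes a nonnegative amount, whatever the relaxations of the others.

**Theorem 1.** *Assume that $\sigma(s,j)\leq D_s$ and $\omega_{s,j}=\omega_s>0$, and put $\theta_s=\omega_s(D_s+\frac12)$. Suppose that there is $\eta<1$ such that $\theta_s\leq\eta$ for all $s$ and*
$$\sum_{s:\,\omega_s=\omega}\theta_sF^s\preceq\eta\sum_{s:\,\omega_s=\omega}G^s\qquad\text{for each value }\omega\text{ taken by the }\omega_s.\tag{9}$$
*Then, for any initial loads and past displacements, iteration (4) converges geometrically to $(\hat u,\hat p^s)$, uniformly over the delays. In particular, this holds if $F^s\preceq\beta_sG^s$ with $\beta_s\geq1$ and*
$$0<\omega_s<\frac2{(2D_s+1)\,\beta_s}\qquad\text{for every }s.\tag{10}$$

*Proof.* Condition (10) implies the hypotheses with $\eta=\max_s\theta_s\beta_s$.

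Take $\rho=1$ and let $H_s$ be the filter $H$ with $\omega=\omega_s$. We have $\omega_s<2$, so $c_s=1-\omega_s/2>0$. For $|z|=1$ and $z\neq1$, $\operatorname{Re}(1/H_s)=c_s$. Thus, on the unit circle,
$$\operatorname{Re}H_s\geq0,\qquad|H_s|\leq1/c_s.\tag{11}$$

Let $D=\max_sD_s$, and let $X_j$ collect the errors $p^s_j-\hat p^s$ and $e_j,\dots,e_{j-D}$. Regard $d$ as a sequence supported in $j\geq0$. Let $\tilde g^s_j=\sum_{i=\max(0,j-\sigma(s,j))}^{j-1}d_i$, which equals $g^s_j$ for $j\geq D$. Solving (6) for $\partial r^s$ and inserting the result in the difference of (5) gives, for $j\geq0$,
$$Zd:=\sum_s\Big(F^sd+H_s\big[(G^s-F^s)d-\omega_sF^s\tilde g^s\big]\Big)=\phi.$$
Here $\phi$ gathers the terms $\omega_s(1-\omega_s)^jr^s_0$ and $\omega_sH_sF^s(g^s-\tilde g^s)$. Hence $\|\phi\|\leq C|X_0|$, with $C$ independent of the delays.

The operator $Z$ is causal, and we claim that it is coercive. Put $t_s=\theta_s/\eta\in(\theta_s,1]$ and write
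$$G^s-F^s=(G^s-t_sF^s)-(1-t_s)F^s.$$
Subdomains with the same relaxation have the same filter. By (9) and (11), the matrices $G^s-t_sF^s$ therefore make a nonnegative total contribution to $\langle d,Zd\rangle$. The other terms are bounded by (7) and (11). For every finitely supported $d$, this gives
$$\langle d,Zd\rangle\geq\sum_s\Big(1-\frac{1-t_s}{c_s}-\frac{\omega_sD_s}{c_s}\Big)\|d\|_{F^s}^2=\sum_s\frac{t_s-\theta_s}{c_s}\|d\|^2_{F^s}\geq c\|d\|^2,$$
with $c>0$ because $F\succ0$.

Apply this to the actual increments, truncated after an index $J$. By causality, the left side is their scalar product with $\phi$. Letting $J\to\infty$ yields $\|d\|\leq\|\phi\|/c$.

As $|1-\omega_s|<1$, (6) now bounds the $\ell^2$ norm of each $r^s$, and (5) bounds that of $e$. Moreover $p^s-\hat p^s=(G^s-F^s)e-r^s$. The argument can be started at any index $i$, so
$$S_i:=\sum_{j\geq i}|X_j|^2\leq C'|X_i|^2=C'(S_i-S_{i+1}).$$
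Therefore $S_{i+1}\leq(1-1/C')S_i$. ∎

**Remark 1 (common relaxation).** The error in (3) depends on $\omega$ and $F^s$ only through the products $\omega F^s$, so the condition $\theta_s\leq\eta$ can be met by rescaling. Thus (3) converges when $\omega\sum_s(D_s+\frac12)F^s\prec G$. We do not claim that this special case is sharp.

It does contain the range of [1]. There, $\omega$ lies in an interval $(0,\omega_0)$ on which, for every delay pattern $(\sigma_s)$, all the roots $\zeta$ of
$$\det\Big((1-\zeta)\zeta^DG-\omega\sum_s\zeta^{D-\sigma_s}F^s\Big)$$
are at distance less than $1/2$ from $0$ or $1$. At $\zeta=1/2$ the matrix is then never singular, so it stays positive definite. For $\sigma_s=D_s$, this means $\omega\sum_s2^{D_s+1}F^s\prec G$, which is a stronger condition than ours.

The argument of [1] bounds the spectral radius of each iteration matrix, which does not by itself control their products. The proof above does not rely on it.

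#### 3.2.3 Analysis for unknown and unbounded delays

We now assume (2) and $\sigma(s,j)\leq j$. We start from
$$p^s_0=\lambda^s(u^\star)-q^s(u^\star),\tag{12}$$
where $u^\star$ is any displacement, for instance the uncorrected Global solution. Then $r^s_0=(G^s-F^s)(u_0-u^\star)$, and by (6) every $r^s_j$ lies in the range of $G^s$.

We measure the error by
$$E_j=\sum_s|r^s_j|^2_{(F^s)^+},$$
which is an error in constitutive relation in the sense of [18]. By (5) and Cauchy–Schwarz, $|e_j|_F^2\leq E_j$.

In the next result, the relaxation may drop at once when a patch is late, provided that it recovers gradually.

**Theorem 2.** *Assume (2), (12) and $\sigma(s,j)\leq j$. Set $\omega_{s,-1}=\omega_{s,0}$ and suppose that, for all $s$ and all $j\geq0$,*
$$\frac1{\omega_{s,j}}\geq\max\Big\{3\beta_s\big(\sigma(s,j)+1\big),\ \frac1{\omega_{s,j-1}}-\frac{\alpha_s}3\Big\}.\tag{13}$$
*Let $K_J=\max_s\max_{0\leq j<J}1/(3\alpha_s\omega_{s,j})$. Then, for every $J\geq1$,*
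$$|u_J-\hat u|_F^2\leq E_J\leq K_J\exp\Big(-\frac J{9K_J}\Big)E_0.\tag{14}$$
*Moreover $E_J\to0$ whenever $\limsup K_J/J<1/18$.*

*If $\omega_{s,0}=1/(3\beta_s)$ and equality is taken in (13), then*
$$K_J\leq\max_s\max_{j<J}\kappa_s\big(\sigma(s,j)+1\big).$$
*This rule therefore converges for all delays such that $\sigma(s,j)=o(j)$. If the delays happen to satisfy $\sigma(s,j)\leq D_s$, it gives $E_J\leq\varepsilon E_0$ as soon as*
$$J\geq9K\log(K/\varepsilon),\qquad K=\max_s(D_s+1)\kappa_s.$$

*Proof.* Let $(w_j)_{j\geq-1}$ be positive nondecreasing weights such that, for all $s$ and $0\leq j<J$,
$$\frac{w_{j-1}}{w_j}\geq1-\frac{\alpha_s\omega_{s,j}}3,\qquad w_j\leq\frac98\,w_{j-\sigma(s,j)}.\tag{15}$$

*One mode.* Fix a subdomain and one of its modes, with eigenvalue $f$, and drop their indices. Define $m$ and $M$ as in Lemma 1, so that $mM=f$, $m\geq\alpha$ and $M\leq\beta$. In modal coordinates, put $y_j=\omega_jr_j$ and $\gamma_j=M\omega_jg_j$. Then (6) reads
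$$\delta_j:=r_{j+1}-r_j=(1-f)d_j-y_j-m\gamma_j.$$
Let $U_j=w_{j-1}\omega_{j-1}r_j^2/(2M)$. We have
$$U_{j+1}-U_j=\frac{w_j}M\Big(y_j\delta_j+\frac{\omega_j}2\delta_j^2\Big)+\frac{w_j\omega_j-w_{j-1}\omega_{j-1}}{2M}\,r_j^2.$$
By (13), $\omega_{j-1}/\omega_j\geq(1+\alpha\omega_j/3)^{-1}\geq1-\alpha\omega_j/3$. Together with (15), this bounds the last term by $w_j\alpha y_j^2/(3M)$. Lemma 1 gives
$$U_{j+1}-U_j\leq w_jd_j(fd_j+\delta_j)-\frac m3\,w_j(d_j^2-2\gamma_j^2).\tag{16}$$

By (13) and (15), with $\sigma=\sigma(s,j)$,
$$\sqrt{w_j}\,|\gamma_j|\leq\frac1{\sqrt8\,(\sigma+1)}\sum_{i=j-\sigma}^{j-1}\sqrt{w_i}\,|d_i|.$$
So (8) yields $\sum_{j<J}w_j\gamma_j^2\leq\frac12\sum_{j<J}w_jd_j^2$. The last term of (16) can therefore be dropped after summation over $0\leq j<J$.

*Assembly.* For each $j$, the sum of $d_j(fd_j+\delta_j)$ over all modes of all subdomains is $d_j^T\big(Fd_j+\sum_s(r^s_{j+1}-r^s_j)\big)$, which vanishes by (5). Hence $\sum U_J\leq\sum U_0$, the sums being over all modes. As $\alpha/f\leq1/M\leq1/f$ and $\omega_{s,0}\leq1/3$, we obtain
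$$E_J\leq K_J\,\frac{w_{-1}}{w_{J-1}}\,E_0.$$

*Choice of the weights.* Note that $\sigma(s,j)\leq K_{j+1}$ and $\alpha_s\omega_{s,j}/3\geq1/(9K_{j+1})$. Since $\exp(1/9)<9/8$, the weights $w_j=\exp(j/(9K_J))$ satisfy (15). This proves (14).

If $\limsup K_J/J<1/18$, choose $j_0$ such that $j+j_0\geq18K_{j+1}$ for all $j\geq0$. Since $(18/17)^2<9/8$, the weights $w_j=(j+j_0)^2$ satisfy (15) for every $J$. Thus $E_J=O(K_J/J^2)\to0$.

Finally, for the stated rule, induction gives $1/\omega_{s,j}\leq3\beta_s\max_{i\leq j}(\sigma(s,i)+1)$. The remaining claims follow because the right side of (14) increases with $K_J$. ∎

**Remark 2.** The choice $1/\omega_{s,j}=3\beta_s\max_{i\leq j}(\sigma(s,i)+1)$ also satisfies (13). It has the same guarantees and does not require $\alpha_s$. When $D_s$ is known, the constant choice $1/\omega_s=3\beta_s(D_s+1)$ gives the same iteration count.

### 3.3 Accelerated iteration

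In this subsection we assume (2) with $\beta_s=1$ for all $s$. The general case reduces to this one by dividing all the $q^s$ by $\beta=\max_s\beta_s$, at the price of replacing $\kappa_s$ by $\beta/\alpha_s$. We also assume that $\sigma(s,j)\leq\min(j,D_s)$, with $D_s$ known. Put
$$Q=\max_s\,(D_s+1)\sqrt{\kappa_s},\qquad\omega_s=\frac1{5(D_s+1)},\qquad\tau_s=\frac{D_s+1}{20\,Q}.$$

Each subdomain, including the complement, keeps two running averages $v^s,\bar v^s$ of the displacement. Its reaction is evaluated at an extrapolation $x^s$ of them. With $u_j$ the Global solution for the load $\sum_sp^s_j$, the iteration is
$$\begin{aligned}
v^s_{j+1}&=v^s_j+\omega_s(u_j-v^s_j),\qquad\bar v^s_{j+1}=\bar v^s_j+\omega_s(v^s_j-\bar v^s_j),\qquad x^s_j=4v^s_j-3\bar v^s_j,\\
p^s_{j+1}&=p^s_j+\omega_s\Big(\lambda^s(u_j)-\tfrac1{10}q^s(x^s_{j-\sigma(s,j)})-p^s_j\Big)+(1-3\tau_s)\,G^s(v^s_{j+1}-v^s_j).
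\end{aligned}\tag{17}$$
It starts from $v^s_0=\bar v^s_0=u^\star$ and $p^s_0=\lambda^s(u^\star)-\frac1{10}q^s(u^\star)$. It has the fixed point $u=v^s=\bar v^s=\hat u$, $p^s=\lambda^s(\hat u)-\frac1{10}q^s(\hat u)$.

**Theorem 3.** *Assume (2) with all $\beta_s=1$, and $\sigma(s,j)\leq\min(j,D_s)$. There is an absolute constant $C$ such that iteration (17) satisfies*
$$|u_j-\hat u|_F^2\leq C\,Q^5\Big(1-\frac1{50\,Q}\Big)^j|u^\star-\hat u|_G^2.$$
*The error is therefore reduced by a factor $\varepsilon\leq1/2$ in $O(Q\log(Q/\varepsilon))$ iterations.*

*Proof.* Subtract the fixed point from all variables, so that $u$ and $u^\star$ denote errors. Extend $u$ by zero to $j<0$. Take $\rho^2=1-1/(50Q)$. For every $s$,
$$\rho^2=1-2\tau_s\omega_s,\qquad\omega_s\leq\tfrac15,\qquad\tau_s^2\leq\alpha_s/400,\qquad1-\omega_s<\rho.$$

Let $\mu^s=G^su-p^s$, so that $\sum_s\mu^s_j=0$ for $j\geq0$. From (17),
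$$(\partial+\omega_s)\mu^s=G^s\partial\big(u-(1-3\tau_s)v^s\big)+\tfrac1{10}\omega_sF^s\Delta_sx^s.$$
By linearity $\mu^s=Z_su+\phi^s$. Here $\phi^s$ is the response to the initial values when $u\equiv0$, and $Z_s$ is the causal operator
$$Z_s=H(H+3\tau L)\,G^s+\tfrac1{10}\,L\,F^s\Delta_s\,L(1+3H).$$
We omit the index $s$ on $H$, $L$, $\tau$ and $\omega$. Steps 1 to 3 prove that, for an absolute constant $c>0$ and all $w\in\ell^2_\rho$,
$$-\langle w,\partial Z_sw\rangle\geq\frac cQ\|w\|_{F^s}^2.\tag{18}$$

On the circle $|z|=\rho$, put $t=(z-1)/\omega$, so that $L=1/(1+t)$ and $H=tL$. Write $\nu=|t|^2$, $a=-\operatorname{Re}t$, $k=|L|^2$ and $h=|H|^2=\nu k$. The equation $|1+\omega t|^2=1-2\tau\omega$ gives
$$a=\tau+\omega\nu/2,\qquad(1-2\tau)k+(1-\omega)h=1.$$
In particular $k\leq10/9$, $h\leq5/4$ and $h+k\geq1$.

*Step 1: the Global term.* Using $\operatorname{Re}t^2=2a^2-\nu$ and $\operatorname{Re}t^3=3a\nu-4a^3$, we find
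$$-\operatorname{Re}\big[t^2(t+3\tau)(1+\bar t)^2\big]=(4a^3-6\tau a^2)+a\nu\big(2\tau+(1-2\omega)\nu\big)+\big(2-3\tau-\tfrac32\omega\big)\nu^2.$$
The first term is at least $-2\tau^3$, and the second is nonnegative. Multiplying by $k^2$,
$$-\operatorname{Re}\big[tH(H+3\tau L)\big]\geq\tfrac32h^2-2\tau^3k^2.\tag{19}$$

*Step 2: the Fine term without delay.* We have $tL^2(1+3H)=H+2H^2-3H^3$. The number $R=\operatorname{Re}H=(1-\omega/2)h-\tau k$ lies between $-\tau k$ and $h-\tau k$, and
$$-\operatorname{Re}\big[H+2H^2-3H^3\big]=(2h-R)+(-4R^2+12R^3-9Rh).$$
The first parenthesis is at least $h+\tau k$. If $R\geq0$, the second is at least $-13h^2$. If $R<0$, it is at least $-\tau k/2$, because $|R|\leq\tau k\leq1/18$. Hence
$$-\operatorname{Re}\big[tL^2(1+3H)\big]\geq\tfrac12\tau k+h-13h^2.\tag{20}$$

*Step 3: the delay.* Let $x=L(1+3H)w$, so that $\partial x=\omega H(1+3H)w$. We have $\partial L=\omega H$ and $\rho^{2D_s}\geq1-2\tau\omega D_s\geq49/50$. By (7),
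$$\frac1\omega\big|\langle w,\partial LF^s(\Delta_sx-x)\rangle\big|\leq\omega D_s\,\rho^{-D_s}\big(1+3\sqrt{5/4}\big)\|Hw\|^2_{F^s}\leq\|Hw\|_{F^s}^2.$$
This is absorbed by the term $h$ in (20).

Now add (19) and (20), with the matrix weights $G^s$ and $F^s/10$. Use $G^s\succeq F^s$ for the positive term of (19), and $\tau^2G^s\preceq F^s/400$ for its negative term. At each frequency, the coefficient of $F^s$ which remains is at least
$$\Big(\frac32-\frac{13}{10}\Big)h^2+\Big(\frac1{20}-\frac1{180}\Big)\tau k\geq\frac\tau{25}(h^2+k)\geq\frac{3\tau}{100}.$$
Since $\partial=\omega t$ and $\omega\tau=1/(100Q)$, this proves (18).

*Step 4: conclusion.* Fix $J\geq0$. Let $w_j=u_j$ for $j\leq J$ and $w_j=\rho^{2(j-J)}u_J$ for $j>J$, so that $w\in\ell^2_\rho$. With $Z=\sum_sZ_s$, summation by parts gives
$$-\langle w,\partial Zw\rangle=\sum_j\rho^{-2j}(w_j-\rho^2w_{j-1})^T(Zw)_j.$$
Only the indices $0\leq j\leq J$ contribute. For these, $(Zw)_j=-\sum_s\phi^s_j$ by causality. Each $\phi^s_j$ lies in the range of $G^s$, so (18) and Cauchy–Schwarz give
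$$\frac cQ\|w\|_F^2\leq2\,\|w\|_G\Big(\sum_s\|\phi^s\|^2_{(G^s)^+}\Big)^{1/2}.$$

When $u\equiv0$, each mode of (17) is a cascade of three recursions with factor $1-\omega_s$ and coupling coefficients $O(\omega_s)$. The cascade contains one delay, of at most $1/(5\omega_s)$. Therefore $|\phi^s_j|_{(G^s)^+}\leq C\exp(-\omega_sj/2)\,|u^\star|_{G^s}$ with an absolute constant $C$.

As $\rho^{-2}\leq\exp(\omega_s/2)$ and $1/\omega_s\leq5Q$, the sum over $s$ above is at most $CQ|u^\star|_G^2$. Finally, $G\preceq Q^2F$. Thus
$$\rho^{-2J}|u_J|_F^2\leq\|w\|_F^2\leq CQ^5|u^\star|_G^2.\qquad∎$$

### 3.4 Implementation details

Iterations (4) and (17) use one solve with the unmodified Global operator per step. The patches solve the same Dirichlet problems as in [1], and the messages have the same size.

The extra work falls on the Global processor. It stores one vector on the boundary of each patch for (4), and three for (17). It also post-processes the reactions $\lambda^s(u_j)$, an operation that [1] performs for the complement only. To evaluate (13), it suffices to tag each message with the index of the displacement it refers to.

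## 4 Applications

The examples below are stated at the level of the condensed matrices.

### 4.1 Simple test-case with two patches

A stiff late patch and a soft fast patch can resonate. This shows that the constant in (10) cannot be increased.

**Proposition 1.** *Let $D\geq0$ and $c>2$. There is a problem with one interface unknown and two patches of positive stiffness such that:*

- *patch 1 has $F^1=\beta_1G^1$ with $\beta_1\geq1$, delay $\min(j,D)$, and relaxation $\omega_1=c/((2D+1)\beta_1)$;*
- *patch 2 has no delay and satisfies (10);*
- *iteration (4) is unbounded for some initial loads.*

*Proof.* Let $\mu^s=G^se-(p^s-\hat p^s)$. Then $\mu^1+\mu^2=0$ and
$$(\partial+\omega_s)\mu^s=G^s\partial e+\omega_sF^s\Delta_se.$$
Start from $e_0=0$ and $\mu^1_0=-\mu^2_0=1$. Take $G^1=1$ and put $\gamma=\omega_1F^1=c/(2D+1)$. The series $\tilde e(z)=\sum_{j\geq0}e_jz^{-j}$ satisfies
$$\chi(z)\,\tilde e(z)=\frac z{z-1+\omega_2}-\frac z{z-1+\omega_1},\qquad\chi(z)=\frac{z-1+\gamma z^{-D}}{z-1+\omega_1}+\frac{(z-1)G^2+\omega_2F^2}{z-1+\omega_2}.$$
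If $\omega_1$ and $\omega_2$ are distinct points of $(0,2)$, the right side has no zero in $|z|>1$. A zero of $\chi$ in that region then forces $(e_j)$ to be unbounded.

Consider first the limiting values $\omega_1=0$, $\omega_2=2$, $F^2=0$, with $\gamma$ fixed. Take $G^2=2/h^2$ with $h>0$ small, and put $z=\exp(h\zeta)$. Multiplied by $2\sinh(h\zeta/2)$, the equation $\chi(z)=0$ becomes
$$\zeta^2+\gamma-h\Big(\frac c2-1\Big)\zeta+O(h^2)=0,$$
whose left side is analytic in $(h,\zeta)$ near $(0,i\sqrt\gamma)$. By the implicit function theorem, it has a root
$$\zeta=i\sqrt\gamma+\frac h2\Big(\frac c2-1\Big)+O(h^2).$$
Fix $h$ so small that $\operatorname{Re}\zeta>0$, that is, $|z|>1$.

By Hurwitz's theorem, a zero with $|z|>1$ persists when $\beta_1$ is large, $F^2>0$ is small and $\omega_2$ is slightly below 2. Patch 2 then satisfies (10) with $\beta_2=1$. ∎

### 4.2 Poor load balancing

We first show that a common relaxation cannot give the rate of Theorem 2. Take two patches acting on separate scalar unknowns, each with Global stiffness 1. Patch 1 has Fine stiffness 1 and constant delay $D\geq1$. Patch 2 has Fine stiffness $1/\kappa\leq1$ and no delay.

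Under (3), the first error obeys $e_{j+1}=e_j-\omega e_{j-D}$. This recursion converges for all histories if and only if $0<\omega<2\sin(\pi/(4D+2))$ [20]. The second error is then multiplied at each step by
$$1-\frac\omega\kappa>1-\frac\pi{(2D+1)\kappa}.$$
Every convergent choice of $\omega$ thus needs at least of the order of $D\kappa$ iterations, whereas Theorem 2 applies with $K=\max(D+1,\kappa)$. Stiffening the Global model under the late patch would also help, but it would change the operator that the method is meant to leave intact.

We now turn to the optimality of Theorem 3. Call a method *Krylov-type* if it builds its vectors from the Global loads and the Fine reactions received so far, using linear combinations, restrictions to subdomains, and the operators $G^s$ and $G^{-1}$. The scalar coefficients are arbitrary, and one preliminary synchronous evaluation of the patches is allowed. Iterations (3), (4) and (17), started from the uncorrected Global solution, are of this type. So are the Aitken and conjugate gradient accelerations.

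**Proposition 2.** *Let patch $s$ have delay $\min(j,D_s)$, and let $\kappa_s\geq4$. Suppose that a Krylov-type method reduces the error in the $F$-norm by a factor $\varepsilon$ at iteration $J$, for every problem satisfying (2) with all $\beta$ equal to 1 and $\alpha_s=1/\kappa_s$. Then*
$$J\geq(D_s+1)\Big(\tfrac13\sqrt{\kappa_s}\,\log(1/\varepsilon)-2\Big).$$

*Proof.* Let the patches act on disjoint blocks of unknowns, each Global matrix being the identity on its block. Let all loads vanish except $b=b^{s,F}$, and let the other patches have equal Fine and Global matrices.

A vector formed at iteration $j+1$ involves only reactions of patch $s$ to vectors formed by iteration $\max(0,j-D_s)$. By induction,
$$u_J\in\operatorname{span}\big(b,F^sb,\dots,(F^s)^{n-1}b\big),\qquad n=\lceil J/(D_s+1)\rceil+1.$$

The Chebyshev bound for the conjugate gradient method is attained [21]. Precisely, for each $n$ there are a symmetric matrix with spectrum in $[1/\kappa_s,1]$ and a right-hand side for which every vector of this span has relative energy error at least
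$$\frac1{T_n\big(\frac{\kappa_s+1}{\kappa_s-1}\big)}\geq\Big(\frac{\sqrt{\kappa_s}-1}{\sqrt{\kappa_s}+1}\Big)^n\geq\exp\big(-3n/\sqrt{\kappa_s}\big).$$
Here $T_n$ is the Chebyshev polynomial, and the last inequality uses $\kappa_s\geq4$. The claim follows from $n\leq J/(D_s+1)+2$. ∎

A synchronous method makes every patch wait for the slowest one, so the same bound holds for it with $D_s$ replaced by the largest delay.

The table compares the methods for one slow patch (delay $D\geq1$, contrast 4) and one fast patch (no delay, contrast $\kappa\geq4$), both softer than the Global model. It gives the worst-case order of the time to solution, in units of one Global solve and without logarithmic factors.

| Method | Time |
|---|---|
| Asynchronous iteration (3), best constant $\omega$ | $D\kappa$ |
| Synchronous conjugate gradient | $D\sqrt\kappa$ |
| Patch-wise relaxation (Theorem 2) | $D+\kappa$ |
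| Accelerated iteration (Theorem 3) | $D+\sqrt\kappa$ |
| Lower bound (Proposition 2) | $D+\sqrt\kappa$ |

## 5 Conclusion

With patch-wise relaxation, the convergence condition of the asynchronous Global/Local coupling for symmetric linear problems becomes local, and its constant is optimal. Under local spectral equivalence, the relaxation can be computed from the observed delays, which may grow sublinearly. The delay of a patch is then multiplied only by the contrast of that same patch. For known delay bounds and softer Fine patches, inertia brings the iteration count down to the Krylov lower bound, up to a logarithm.

The constants in Theorems 2 and 3 have not been optimized, and the iterations have not been tested numerically. An accelerated iteration for unknown delays and the extension to nonlinear patches are left open.
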